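# Ruling Out Bankruptcy Is Undecidable for Portfolios with Unequal Execution Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the account value of a trader who targets constant, nonnegative fractions of wealth in several assets and whose orders are filled with delay. Each return ranges independently over a fixed interval containing zero in its interior. Hsieh, Barmish and Gubner asked which feedback gains keep the account positive for all time along all return paths. We prove that no algorithm answers this question when different assets may have different delays. There is one fixed market, with constant delays and rational return bounds, in which all-time positivity is undecidable as a function of the rational gain vector, even when the gains are positive and sum to less than one. Its set of safe gains is not semialgebraic. The market is artificial, with many assets, long delays and wide return intervals. When all delays equal one, we give a finite necessary and sufficient condition for any number of assets, and show that the problem is decidable but coNP-hard.

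## I. Introduction

Without delay, a long-only trader who invests less than the whole account cannot go bankrupt. With delay, an order is sized at one price and filled at another, and this guarantee is lost. Hsieh, Barmish and Gubner [1] studied the effect for one asset and a one-step delay, a model which also underlies their work on Kelly trading [2]. They gave a sufficient bound and a necessary bound on the gain, conjectured that the second is exact, and asked for a theory covering portfolios. This paper determines whether an exact test for portfolios can exist.

Sufficient conditions for positive solutions of delay difference equations are classical [3], [4]. The decidability of positivity has been studied for a single linear recurrence [5] and for uncertain initial values [6]. Many robust stability problems are NP-hard [7], and there are undecidability results for markets generated by arbitrary programs [8].

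Closest to our method is the work of Blondel and Tsitsiklis [9], who derived the undecidability of boundedness for switched linear systems from the emptiness problem for probabilistic automata [10], [11]. We start from the same problem. In [9], however, the matrices can be chosen freely. Here the equation is scalar, the gains are nonnegative, and nothing coordinates the returns across assets or across time. Most of our work goes into making the worst-case returns organize themselves into a computation.

**Problem Formulation:** A *market* $\mathcal M$ is a finite list of assets. Asset $i$ has an integer delay $d_i\ge1$ and returns satisfying
$$-a_i\le v_i(k)\le b_i,\qquad 0<a_i<1,\quad b_i>0 .$$
At stage $k$ the trader requests the number of shares of asset $i$ then worth $\alpha_iX(k)$, where $\alpha_i\ge0$. The position takes effect $d_i$ stages later. Thus $X(0)=1$ and
$$X(k+1)=X(k)+\sum_{i:\,d_i\le k}\alpha_i\,v_i(k)\prod_{j=k-d_i}^{k-1}\bigl(1+v_i(j)\bigr)\,X(k-d_i).\tag{1}$$
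When every $d_i=1$, this is the portfolio equation proposed in [1, Section VI].

**All-Time Positivity:** As in [1], this means that $X(k)>0$ for every $k$ and every path of returns within the bounds. The *safe set* $\mathcal A(\mathcal M)$ consists of the gain vectors with this property. A path is *extreme* if every return equals one of its two bounds.

**Plan for the Remainder of the Paper:** Section II states the theorems. Section III constructs the market and states five lemmas. Section IV contains the proofs, and Section V lists open questions.

## II. Main Results

An *automaton of order $n$* is a tuple $\mathcal B=(\pi,B_1,B_2,\phi)$ of two vectors in $\mathbb R^n$ and two $n\times n$ matrices, with all entries in $[-1,1]$. It is *nonnegative* if
$$\pi^TB_{j_1}\cdots B_{j_k}\phi\ge0\qquad\text{for all }k\ge0\text{ and }j_1,\dots,j_k\in\{1,2\}.$$

**Simulation Theorem:** *For every $n$ there are a market $\mathcal M_n$, with rational return bounds and asset-dependent delays, and an affine map $\mathcal B\mapsto\alpha(\mathcal B)$ with rational coefficients, having the following property. For every automaton of order $n$, the gains $\alpha_i(\mathcal B)$ are positive with sum less than one, and*
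$$\alpha(\mathcal B)\in\mathcal A(\mathcal M_n)\iff\mathcal B\text{ is nonnegative}.$$

**Undecidability Theorem:** *No algorithm decides whether a given rational gain vector, with positive entries summing to less than one, is safe in the fixed market $\mathcal M_{20}$. Moreover, $\mathcal A(\mathcal M_{20})$ is not semialgebraic.*

Hence no computable horizon turns the finite-time checks of [1, Section V] into an exact test in this market. The theorem also applies to i.i.d. return vectors which stay within the bounds and give each extreme vector positive probability. For these, one cannot decide whether the probability of ruin is zero.

**The Unit-Delay Case:** Let $\mathcal E=\prod_i\{-a_i,b_i\}$, and put $q(v,w)=-\sum_i\alpha_i(1+v_i)w_i$.

**Unit-Delay Theorem:** *Suppose every $d_i=1$. All-time positivity holds if and only if there is a function $\rho:\mathcal E\to[0,1]$ with*
$$q(v,w)\le\bigl(1-\rho(v)\bigr)\rho(w)\qquad\text{for all }v,w\in\mathcal E.\tag{2}$$
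*The safe set is therefore semialgebraic, and the problem is decidable for rational data. With the market as part of the input, it is coNP-hard, even if all assets have the same return bounds.*

Condition (2) is a robust version of Wall's chain-sequence condition [12]. For one asset, the choice $\rho(b)=0$, $\rho(-a)=\max\{1/2,(a+b)/(1+b)\}$ satisfies it up to the threshold $\alpha_+$ of [1], which gives the statement conjectured there.

## III. Preliminary Technical Results

In the construction, one asset brings the account to the edge of ruin at the start, so that arbitrarily late returns can decide the outcome. A second asset acts as a clock. The others are tuned so that worst-case paths have just one free binary choice per period. Small changes of the gains then make these choices drive the automaton. Intervals of indices are sets of integers throughout.

**Tilings:** For $\gamma\ge0$ put $x(k)=(1+\gamma)^kX(k)$ and
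$$p_i(s)=-(1+\gamma)^{d_i+1}\alpha_i\,v_i(s+d_i)\prod_{j=s}^{s+d_i-1}(1+v_i(j)),\qquad s\ge0 .$$
By (1), $x(N)$ is the weighted sum over tilings of $[0,N-1]$ by single points, of weight $1+\gamma$, and intervals $[s,s+d_i]$, of weight $-p_i(s)$. It is therefore affine in each return, and, as in [1], only extreme paths need be considered.

Let $Z_N(s)$ be the same sum for $[s,N-1]$, with $Z_N(N)=1$ and $Z_N(s)=0$ for $s>N$. For $s\le N$, it is the value of $x(N-s)$ along the shifted path.

**Rises:** Fix one asset and an extreme path. Call $s\ge-d$ a *rise* if $v(s+d)=b$. Let $S$ be the set of rises and $M(s)=|S\cap[s-d,s]|$. Set
$$z=\frac{1+b}{1-a},\qquad\vartheta=\frac b{az},\qquad g=(1+\gamma)^{d+1}\alpha a(1-a)^d .$$
Then $p=g\,p_S$, where
$$p_S(s)=\begin{cases}z^{M(s)},&s\notin S,\\-\vartheta z^{M(s)},&s\in S.\end{cases}$$
All $z>1$, $\vartheta>0$, $g>0$ occur: take $a=(z-1)/(z(1+\vartheta))$ and $b=\vartheta za$. We specify assets by these parameters, and also call $g$ the gain.

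We often use the following *removal test*. Let $w$ be a positive sequence and $s\in S$. Suppose that
$$\sum_{j=1}^dw(s+j)<\vartheta\,w(s)\tag{3}$$
and that $M\le M(s)$ on $(s,s+d]\setminus S$. Then deleting $s$ from $S$ increases $\sum wp_S$. Indeed, the term at $s$ gains more than $\vartheta z^{M(s)}w(s)$, terms at later rises do not decrease, and each other affected term loses at most $z^{M(s)}w(s+j)$.

**A Finite Problem:** Fix $n$ and put
$$L=9n+21,\qquad D=7L,\qquad R=D+1,\qquad\mathcal W=[-R-D^2,-2].$$
For $0<\gamma<1/(10D)$ define the decreasing sequence
$$\mu(s)=1+\gamma^{s+R}\quad(s\le-1),\qquad\mu(s)=\gamma^{s+1}\mu(-1)\quad(s\ge0).$$
For an asset with $d\le D$, consider maximizing
$$J(S)=\sum_{s\in\mathbb Z}\mu(s)\bigl(p_S(s)-1\bigr)\qquad\text{over }S\subseteq\mathcal W .$$

**Lemma 3.1 (Optimal Patterns):**

*(a) Let $1\le k<d\le D$. There is $\vartheta>1/2$ such that, for any maximizers $S$ as $z\to\infty$, the restriction of $z^{k-d-1}p_S$ to $[-d,-2]$ converges. The limit is $0$ to the left of $-k-1$, is $-\vartheta$ at $-k-1$, and is $1$ to the right. If $d+k\ge D$ and $z$ is large, the only maximizer is $[-d-1,-k-1]$.*

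*(b) Let $d=L-1$ and let $z$ be large. There is $\vartheta_*>1/2$ at which the maximizers are exactly*
$$S_0=\{-L,-2L,-3L,-4L\}\quad\text{and}\quad S_1=S_0\cup\{-5L\}.$$
*The difference $J(S_1)-J(S_0)$ has the sign of $\vartheta_*-\vartheta$.*

**Lemma 3.2 (Short Assets):** *There are a rational $\gamma\in(0,1/(10D))$ and a finite list of "short" assets, with delays at most $D$, depending on a parameter $\theta\in[\theta_-,\theta_+]$. They have $\vartheta>1/2$ and $g>0$, their data are rational when $\theta$ is, and the following hold.*

*(a) One asset, the switch, has $d=L-1$ and $\vartheta=\theta$. For it, both $S_0$ and $S_1$ are strictly better than all other sets, $S_1$ is strictly best at $\theta_-$, and $S_0$ is strictly best at $\theta_+$. Every other asset has a unique maximizer, independent of $\theta$. For delay $D$, the maximizers lie in $[-D-1,-2]$.*

*(b) Let $C_d$ be the sum of $g\,p_S$ over the assets of delay $d$, each using its maximizer and the switch using $S_0$. Then $C_d$ is independent of $\theta$ and vanishes on $[-d,-2]$.*

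*(c) For $4L\le d\le D$, every small change of $C_d$ supported on $[-d-1,-3L-1]$ can be produced by transferring gain between assets with equal $d$ and $z$. The transfers are linear in the change, with rational coefficients.*

These properties survive multiplying all gains of one delay by a positive rational number.

**Regular Arrays:** Fix the data of Lemma 3.2. For a large integer $P$, put
$$\beta=(1-\gamma)\gamma^{P-R},\qquad\delta=\beta^2(\gamma/2)^P,\qquad t_l=1+lP\quad(l\ge0).$$
An array $c=(c_d(s))$, with $1\le d<P$ and $s\ge0$, is *regular* if
$$c_d(s)=\beta\,\mathbf 1\{d=P-1,\ s\in\mathcal T\}+\varepsilon_d(s),\qquad\sum_d\sup_s|\varepsilon_d(s)|\le\delta,$$
where distinct elements of $\mathcal T$ are at least $P$ apart. With $x(0)=1$ and terms of negative index omitted, consider
$$x(k+1)=(1+\gamma)x(k)-(\gamma+\kappa\mathbf 1\{k=1\})x(k-1)-\sum_dc_d(k-d)x(k-d),\tag{4}$$
$$y(s)=(1+\gamma)y(s+1)-\gamma y(s+2)-\sum_dc_d(s)y(s+d+1)+f(s).\tag{5}$$
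We call $f$ the *source*. Asymptotic notation refers to $P\to\infty$ and is uniform over regular arrays.

**Lemma 3.3 (Dual Solution and Weights):** *Let $P$ be large and $c$ regular.*

*(a) With $f=0$, equation (5) has a positive solution $y$, unique up to scale on every half-line, whose ratios $y(s)/y(s+1)$ are within $4\beta$ of $1$. They are in fact within $3\beta$, and depend continuously on $c$ in the product topology. For the tiling sums of (4) with $\kappa=0$, the ratios $Z_N(s)/Z_N(s+1)$, $s<N$, are at least $1-4\beta$ and converge to those of $y$ as $N\to\infty$.*

*Call $y$ the dual solution and put $F(c)=y(0)/y(2)$. The weights of $c$ are the solution $x$ of (4) with $\kappa=F(c)$.*

*(b) There is $\bar r<1$, independent of $P$, with $\gamma/2\le x(t)/x(t-1)\le\bar r$ for $t\ge2$. Suppose also that $\mathcal T=\{t_l:l\ge0\}$. Then for each fixed $s$, uniformly in $l\ge1$,*
$$x(t_l+s)/x(t_l)=\mu(s)/\mu(0)+o(1).$$
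*Moreover, $x(s+1)\le3\gamma x(s)$ for all $s\ge1$ outside the sets $t_l+[-R,-2]$.*

*(c) If $c'$ is regular, with dual solution $y'$, then*
$$F(c')-F(c)=-\frac1{y'(2)}\sum_{s,d}\bigl(c'_d(s)-c_d(s)\bigr)x(s)\,y'(s+d+1).\tag{6}$$

**The Market:** We add three assets to the short ones.

- The *clock* has $d=P-1$, $z=z_c$, $\vartheta=z_c^{-2}$ and $gz_c^{P-1}=\beta'$, where $\beta'=\beta/(1+z_c^{-2})$. It *ticks* at $s$ if its returns are at the upper bound on $[s,s+P-2]$ and at the lower bound at $s+P-1$. Ticks are at least $P$ apart. We have $p=\beta'$ at ticks and $|p|\le\beta'/z_c$ elsewhere.
- The *companion* has $d=P-1$, $z=2$, $\vartheta=2P$ and $g=\beta'z_c^{-2}$.
- The *anchor* has $d=1$, $a=1/4$, $g=\gamma$ and $z=1+\kappa/\gamma$, with $\kappa>0$ chosen later.

Let $c_d$ be the sum of the $p_i$ over assets of delay $d$ other than the anchor. Choose $z_c$ rational and large, and scale down the short gains, so that every extreme path gives a regular array with error at most $\delta/2$. The next two lemmas hold for any positive short gains that keep these arrays regular.

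When the anchor follows the distinguished path $(b,-a,-a,\dots)$ of [1], the state equation is (4).

**Lemma 3.4 (Reduction):** *For large $P$, all-time positivity holds if and only if $\kappa\le F(c)$ for every extreme path of the assets other than the anchor.*

For a binary sequence $\sigma=(\sigma_1,\sigma_2,\dots)$, define the *standard path* as follows. The clock has its lower return at stage $0$ and ticks at every $t_l$. The companion has rises $[-d,-1]$. A short asset has rises
$$[-d,-1]\cup\bigcup_{l\ge1}(t_l+S),$$
where $S$ is its maximizer. The switch uses $S_{\sigma_l}$ at $t_l$.

**Lemma 3.5 (Worst Paths):** *For large $P$, the minimum of $F$ over extreme paths is attained on a standard path.*

## IV. Proofs of Preliminary and Main Results

**Proof of Lemma 3.1:** Put $T_k(s)=\sum_{j=1}^k\mu(s+j)/\mu(s)$, so that $T_k\le k$. For $1\le k<D$, the formula for $\mu$ gives three facts:

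- $T_k$ is strictly increasing on $s\le-k-1$.
- $T_k(s)\ge k/(1+\gamma)>k-1/10$ for $-R<s\le-k-1$.
- $T_k(s)\le k-1+\gamma/(1-\gamma)<k-1/2$ for $s>-k-1$.

Let $S\ne\emptyset$ and $h=\max M$. Since $M$ can increase only at a rise, the set $\{M=h\}$ splits into blocks, each consisting of a rise $s$ followed by $j\ge0$ non-rises. The window of length $d+1$ ending at $s+j$ contains $h$ rises, so $j\le d+1-h$. The polynomial $J(S)$ has degree at most $h$ in $z$, and its coefficient of $z^h$ is
$$\sum_{\text{blocks }(s,j)}\mu(s)\bigl(T_j(s)-\vartheta\bigr).\tag{7}$$

(a) Choose $\vartheta$ strictly between $\max\{k-1/2,\,T_k(-k-2)\}$ and $T_k(-k-1)$. A block with $j\le k$ then contributes negatively to (7), except for $(s,j)=(-k-1,k)$, which contributes positively. In particular, (7) is negative if $h>d+1-k$.

The set $[-d-1,-k-1]$ has $h=d+1-k$ and only the positive block. Comparing leading terms, every maximizer for large $z$ has this $h$ and only this block. This gives the stated limit.

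The equalities $M(-1)=M(-k-1)=h$ show that $S$ contains $[-d-1,-k-1]$ and misses $[-d-k-1,-d-2]$. Suppose $d+k\ge D$ and $S$ has earlier rises. The last of them satisfies $s\le-R-1$, so $T_d(s)\le2d\gamma<1/2$. The non-rises in $(s,s+d]$ precede $-d-1$, so $M\le M(s)$ there. The removal test contradicts maximality.

(b) We have
$$V(s):=J(\{s\})=\mu(s)\bigl[(z-1)T_d(s)-1-z\vartheta\bigr].$$
Define $\vartheta_*$ by $V(-5L)=0$. As $z\to\infty$, it tends to $T_d(-5L)>d-1/10$. By (7), sets with $h\ge2$ have $J<0$ at $\vartheta_*$ for large $z$.

In any other set the rises are at least $L$ apart, and $J(S)=\sum_{s\in S}V(s)$. At $\vartheta_*$, the function $V$ is negative outside $[-5L,-L]$ and strictly increasing on that interval. For a subset of this interval, the $j$th rise from the right is at most $-jL$. This identifies the maximizers. Finally, $J(S_1)-J(S_0)=V(-5L)$. $\square$

**Proof of Lemma 3.2:** For each $d\in\{L-1\}\cup[4L,D]$, take the assets of Lemma 3.1(a) with $k=1,\dots,d-1$. Their limiting vectors form a triangular matrix with negative diagonal and nonnegative off-diagonal entries. Hence, for large $z$ and any choice of maximizers, the linear system
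$$\sum_kg_k\,p_{S^{(k)}}=-1\quad\text{on }[-d,-2]\tag{8}$$
is nonsingular and has a strictly positive solution. Also fix a rational $z$ as in Lemma 3.1(b).

Small perturbations of the parameters create no new maximizers. They therefore preserve this property of (8), as well as Lemma 3.1(b), with $\vartheta_*$ moving continuously. Distinct sets give distinct Laurent polynomials $J(S)$ in $(\gamma,z,\vartheta)$, because at $z=1$
$$J(S)=-(1+\vartheta)\Bigl(|S|+\sum_{s\in S}\gamma^{s+R}\Bigr).$$
We may thus perturb to rational parameters for which each asset in (8) has a unique maximizer.

For $d\ge4L$, let $h=d+1-3L$. Replace the asset with $k=3L$ by $2h$ nearby copies having $h$ distinct rational values of $z$ and two of $\vartheta$. All have maximizer $[-d-1,-3L-1]$. Give them equal gains and solve (8) again. A transfer between the two copies with the same $z$ changes $C_d$ only on that interval, by a multiple of $(z,z^2,\dots,z^h)$. These Vandermonde vectors form a basis, which proves (c).

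For each $d\ge4L$, add an asset with $z=2$, $\vartheta=2d$ and $g=1$. By the removal test its only maximizer is empty, so it cancels the right side of (8).

For $d=L-1$, add the switch, with $\theta\in[\vartheta_*-\varepsilon,\vartheta_*+\varepsilon]$ for a small rational $\varepsilon>0$. Also add a twin with the same $d$ and $z$, and with $\vartheta=2\vartheta_*+3\varepsilon-\theta$. The twin's unique maximizer is $S_0$. Give both the gain $1/(2z)$. When both use $S_0$, their sum is independent of $\theta$ and equals $1$ on $[-d,-2]$. This proves (a) and (b). $\square$

**Proof of Lemma 3.3:** (a) The ratios $\rho(s)=y(s)/y(s+1)$ must satisfy
$$\rho(s)=1+\gamma-\frac\gamma{\rho(s+1)}-\sum_d\frac{c_d(s)}{\rho(s+1)\cdots\rho(s+d)}.$$
Since $P\beta\to0$, the right side maps sequences with values in $[1-4\beta,2]$ to such sequences, and is a sup-norm contraction with constant $1/2$. It maps sequences within $4\beta$ of $1$ to sequences within $3\beta$. This gives existence and uniqueness.

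The right side looks fewer than $P$ steps ahead, so changes at distance $jP$ have effect $O(2^{-j})$. This gives continuity. The ratios of $Z_N$ obey the same recursion with terms reaching beyond $N$ omitted, so they stay in $[1-4\beta,2]$ and converge.

(b) Summation by parts in (4) and (5) gives, for any $\kappa$, any source and any $t\ge2$,
$$\begin{aligned}y(0)-\kappa y(2)={}&\sum_{s<t}x(s)f(s)+x(t)y(t)-\gamma x(t-1)y(t+1)\\&-\sum_{s<t\le s+d}c_d(s)x(s)y(s+d+1).\end{aligned}\tag{9}$$
Take the dual solution and $\kappa=F(c)$, so that the left side vanishes. Assume inductively that $x(s)\ge\gamma x(s-1)/2>0$ for $1\le s<t$. The errors $\varepsilon_d$ then contribute $O(\beta^2)x(t-1)y(t)$, and
$$x(t)=(1+O(\beta))\,\gamma x(t-1)+(1+O(P\beta))\,\beta x(\tau).$$
The last term is present only if $\tau<t<\tau+P$ for some $\tau\in\mathcal T$, which is then unique. This continues the induction.

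Iterating, for $\tau\in\mathcal T$ with $\tau\ge1$ and for $0\le j<P$,
$$x(\tau+j)=(1+o(1))\bigl(\gamma^j+\gamma^{P-R}\bigr)x(\tau).$$
If $\tau=0$ and $j\ge1$, replace $\gamma^j$ by $(1+\gamma)\gamma^{j-1}$. At all remaining $t\ge2$, we have $x(t)=(1+o(1))\gamma x(t-1)$. These formulas give (b), with any $\bar r$ strictly between $\mu(-1)/\mu(-2)$ and $1$.

(c) The sequence $y'$ solves (5) for $c$ with source $\sum_d(c_d-c_d')(s)y'(s+d+1)$. Let $t\to\infty$ in (9). The boundary terms vanish because $\bar r<1-4\beta$. $\square$

**Proof of Lemma 3.4:** With the anchor on its distinguished path, $x(N)=Z_N(0)-\kappa Z_N(2)$, where $Z_N$ is as in Lemma 3.3(a). If $\kappa>F(c)$, this is negative for large $N$.

Conversely, let $N\ge2$ be the first stage at which some path has $x(N)\le0$. Choose an extreme path minimizing $x(N)$, and now let $Z_N$ denote its tiling sums. By minimality of $N$, we have $x(s)>0$ for $s<N$ and $Z_N(s)>0$ for $1\le s\le N$. Replacing all returns at stage $k$ by their lower bounds also shows that
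$$(1+\gamma)x(k)>\gamma x(k-1),\qquad1\le k\le N-2.\tag{10}$$

We claim that the anchor's return $v(t)$ equals $-1/4$ for $1\le t<N$. By the tiling expansion, $\partial x(N)/\partial v(t)$ is a positive multiple of
$$(1+v(t-1))\,x(t-1)Z_N(t+1)+v(t+1)\,x(t)Z_N(t+2).\tag{11}$$
If $v(t)$ is at its upper bound, (11) must be nonpositive. This forces $t\le N-2$ and $v(t+1)=-1/4$.

Take the last such $t$. If $t\ge2$, the preceding observation applied to $t-1$ gives $v(t-1)=-1/4$. The anchor therefore makes no positive contribution in the recursion for $x(t)$. By (10),
$$x(t)\le\bigl(1+\gamma+\delta(2/\gamma)^P\bigr)x(t-1)\le2x(t-1).$$
Lemma 3.3(a) gives $Z_N(t+1)\ge(1-4\beta)Z_N(t+2)$. Since $\frac34(1-4\beta)>\frac12$, expression (11) is positive. This contradiction proves the claim.

Set all returns from stage $N$ onward to their lower bounds. Then $x$ solves (4) with $\kappa$ replaced by some $\kappa'\in\{0,\kappa\}$. Apply (9) with $t=N$ and the dual solution. The coefficients in its last sum are nonnegative, so the right side is negative. Thus $F(c)<\kappa'\le\kappa$. $\square$

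**Proof of Lemma 3.5:** A minimizer exists by compactness. By (6), no change to one asset's path can increase $\sum_sw(s)p(s)$, where $w(s)=x(s)y'(s+d+1)$ and $y'$ belongs to the changed path. On a stretch of $O(P)$ indices, $w$ is proportional to $x$ up to a factor $1+o(1)$.

*The clock.* Suppose $t_l$ is the first of $t_0,t_1,\dots$ at which it does not tick. Overwrite its returns on $[t_l,t_l+P-1]$ to create that tick.

For $l\ge1$, this destroys at most one tick, whose weight is at most $\bar r x(t_l)$. For $l=0$, it may instead destroy a tick at $0$ and possibly one at $P$. Their total weight is at most $(1/(1+\gamma)+o(1))x(1)$. The changes in non-tick values contribute
$$O\bigl(P\delta(2/\gamma)^P\bigr)x(t_l)=o(\beta)x(t_l).$$
The weighted sum increases, a contradiction. The ticks now determine all returns except the one at stage $0$. That return affects only the negative number $p(0)$, so it is at its lower bound.

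*The companion.* Inequality (3) holds at every $s\ge0$. If there were rises at such indices, one with largest $M$ could be removed. The indices in $[-d,-1]$ then affect only positive terms, so all are rises.

*Short assets.* By Lemma 3.3(b), inequality (3) holds at every $s\ge1$ outside the sets $t_l+[-R,-2]$. By the removal test, a rise at such an $s$ is followed within $d$ steps by a rise with larger $M$. Since $1\le M\le d+1$ at rises, this can happen at most $d$ times in succession. Hence all rises at positive indices lie in the sets $t_l+\mathcal W$, $l\ge1$.

If $0$ were a rise, then $M(1)\le\min\{M(0),d\}$, and
$$\sum_{s=0}^dx(s)p_S(s)\le z^{M(1)}\Bigl(\sum_{s=1}^dx(s)-\vartheta\Bigr)\le0.9\,z^d .$$
The initial pattern $[-d,-1]$ gives more than $z^d$. So $0$ is not a rise, and all of $[-d,-1]$ are, as before.

Finally, replacing a pattern $t_l+S$ by $t_l+S'$ changes the weighted sum by a positive multiple of $J(S')-J(S)+o(1)$. There are finitely many patterns, so Lemma 3.2(a) completes the proof. $\square$

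**Proof of Simulation Theorem:** Take $P=6L+\nu(D+1)$ with $\nu$ large, and let $c^\sigma$ be the array of the standard path.

For $s\ge P-1$, the clock and companion add up to $\beta$ at ticks and to zero elsewhere. Together with Lemma 3.2(b), this gives the *cut property*: for $l\ge2$, equations (5) with $s\le t_l-2$ involve no value of $y$ beyond $t_l$.

In the absence of sources, the pair $(y(t_l-1),y(t_l))$ therefore determines all earlier values. It is carried to the corresponding pair at $t_{l-1}$ by a $2\times2$ matrix $H_{\sigma_l}$, which does not otherwise depend on $l$.

*Step 1: Transport across a period.* Put
$$I=[-4L,-3L-1],\qquad I'=I-L,\qquad K=[L,3L-1].$$
The *response* to a finitely supported source is the solution of (5) that vanishes to the right of its support. For $l\ge2$ and $\sigma_l=0$, let $G$ be the $2L\times2L$ matrix taking a source on $t_l+(I'\cup I)$ to its response on $t_{l-1}+K$.

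The $(i,j)$ entry of $G$ is a tiling sum over an interval of length $\nu(D+1)+j-i$. Regard it as a polynomial in a common scale factor for the gains of delay $D$. Its degree is at most $\nu$, and is less than $\nu$ if $j<i$. For $j=i$, exactly one tiling has degree $\nu$. Its weight is nonzero, since $c_D>0$ on $(t_{l-1},t_l-D-2]$ by Lemma 3.2(a).

Thus $\det G$ is a nonzero polynomial. We choose a small positive rational scale factor for which $G$ is invertible.

*Step 2: An exact tie.* For $\sigma\equiv0$, periodicity and uniqueness show that the dual ratio $y(t_l-1)/y(t_l)$ has the same value $\rho^0$ for all $l\ge1$.

Use Lemma 3.2(c) to add a small number $\eta$ to $C_D(-D-1)$. The cut property is preserved. With $\zeta=(\rho,1)^T$, we have
$$\det[H_0\zeta,\zeta]=\Phi(\rho)+\eta\Psi(\rho)$$
for rational polynomials $\Phi,\Psi$ with $\Phi(\rho^0)=0$. Also $\Psi(\rho^0)\ne0$. Otherwise, making the change only near $t_3$ would leave the ratio at $t_2$, and hence $F$, unchanged, contrary to (6).

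Choose a rational $\rho_*$ close to $\rho^0$ and set $\eta=-\Phi(\rho_*)/\Psi(\rho_*)$. Then $G$ remains invertible, and $\zeta_*=(\rho_*,1)^T$ is an eigenvector of $H_0$. It generates a solution with periodic ratios close to the previous ones, hence within $4\beta$ of $1$. This is the dual solution. We keep the notation $c^\sigma$ for the adjusted arrays.

Now let $\sigma'$ have its only $1$ in position three. By (6) and Lemma 3.3(b), $F(c^{\sigma'})-F(c^0)$ is a positive multiple of $J(S_0)-J(S_1)+o(1)$. It therefore changes sign on $[\theta_-,\theta_+]$.

By the cut property, both values of $F$ are obtained from the ratio at $t_2$ by one linear-fractional map, independent of $\theta$. This map is nonconstant, hence injective. So the two values agree exactly when $\det[H_1\zeta_*,\zeta_*]=0$. Only the coefficient at index $t_3-5L$ depends on $\theta$, so this is a nontrivial affine equation in $\theta$ with rational coefficients. Fix $\theta$ at its root, which is rational.

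Both $H_0$ and $H_1$ now preserve the line through $\zeta_*$. The dual ratio at $t_2$ is thus $\rho_*$ whenever $\sigma$ has finitely many ones, and by continuity for every $\sigma$. Consequently
$$F(c^\sigma)=F_{\sigma_1\sigma_2}$$
for four positive rational numbers $F_{00},\dots,F_{11}$. Let $\kappa$ be their minimum. This fixes the anchor and the market $\mathcal M_n$.

*Step 3: Separating the two letters.* Let $G_\tau$ take a source on $t_l+I$ to its response on $t_{l-1}+K$ when $\sigma_l=\tau$.

Changing $\sigma_l$ from $0$ to $1$ changes $c_{L-1}$ exactly on $t_l+I'$. Write the changes as an invertible diagonal matrix $\Delta$. In (5), they multiply the values on $t_l+I$. For either letter, the response on $t_l+I$ to a source $f$ there is $Ef$, with the same unit triangular matrix $E$. Hence
$$G_0f=G\begin{bmatrix}0\\f\end{bmatrix},\qquad G_1f=G\begin{bmatrix}-\Delta Ef\\f\end{bmatrix},$$
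and $[G_0\ \ G_1]$ is invertible.

*Step 4: Room for the data.* Let $x^\sigma$ be the weights of $c^\sigma$. We claim that their restrictions to $t_l+I$, over all $\sigma$ and $l\ge1$, lie in a rational subspace $\mathcal X\subset\mathbb R^I$ of dimension at most $12$.

For $l=1,2$, the restrictions are rational and depend only on $\sigma_1,\sigma_2$, giving eight vectors. For $l\ge3$, let $y$ be the response to a unit source at $s\in t_l+I$. By (9), $x^\sigma(s)=y(0)-F(c^\sigma)y(2)$. By the cut property, this is a combination of $y(t_{l-1}-1)$ and $y(t_{l-1})$ with coefficients independent of $s$. This adds two vectors for each value of $\sigma_l$, proving the claim.

For each letter, the values on $t_{l-1}+K$ of solutions with no source between $t_{l-1}$ and $t_l$ are spanned by two rational vectors. Write each of these four vectors as $G_0f_0+G_1f_1$. Let $\mathcal N$ be spanned by the eight vectors $f_0,f_1$ and the unit vector $e\in\mathbb R^I$ at $-4L$.

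We have $\dim\mathcal N\le9$ and $\dim\mathcal X^\perp\ge9n+9$. So there are rational linear maps
$$U:\mathbb R^{9n}\to\mathcal X^\perp,\qquad Q:\mathbb R^I\to\mathbb R^{9n},\qquad QU=\mathrm{id},\qquad Q\mathcal N=0 .$$
Define $Q_0,Q_1$ on $\mathbb R^K$ by $Q_\tau(G_0f_0+G_1f_1)=Qf_\tau$.

*Step 5: Coding the automaton.* Encode $j_1\cdots j_k\in\{1,2\}^k$ by the binary word
$$110\;\,10^{j_1}\cdots10^{j_k}\;11,$$
where $0^j$ denotes $j$ zeros. Form a graph on nine vertices with a path spelling $110$ from a start vertex to a hub, two loops at the hub spelling $10$ and $100$, and a path spelling $11$ to an end vertex. Label the first edges of the two loops by $B_1$ and $B_2$, and all other edges by the identity.

Let $A_0,A_1$ be the block adjacency matrices for the two letters. Let $\hat\pi$ and $\hat\phi$ be $\pi$ and $\phi$ placed at the start and end vertices. For a binary word $w$, the product $\hat\pi^TA_w\hat\phi$ equals $\pi^TB_{j_1}\cdots B_{j_k}\phi$ if $w$ encodes $j_1\cdots j_k$, and is zero if $w$ is not a codeword.

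Let $\chi$ be the first coordinate functional on $\mathbb R^K$, and define $\Gamma:\mathbb R^K\to\mathbb R^I$ by
$$\Gamma=\epsilon\,U\bigl(A_0Q_0+A_1Q_1+\hat\phi\chi\bigr)+\epsilon\,e\,\hat\pi^T(Q_0+Q_1).$$
For $s\in I$ and $r\in K$, we have $4L\le r-s-1<D$. By Lemma 3.2(c), transfers of gain can subtract $\Gamma(s,r)$ from $C_{r-s-1}(s)$ and change nothing else on standard paths. These transfers define $\alpha(\mathcal B)$, which is affine in $\mathcal B$.

Fix a rational $\epsilon>0$, independent of $\mathcal B$, so small that the gains stay positive, the arrays stay regular, and $\epsilon\|A_\tau\|<1/4$. The anchor has $\alpha<16\gamma/3$, the clock has $\alpha\le2\beta$, and all other gains could be taken arbitrarily small. We may thus assume that the gains sum to less than one.

*Step 6: The computation.* Let $\tilde c^\sigma$ be the new array on the standard path, let $y$ be its dual solution, and let $Y_l$ be the restriction of $y$ to $t_l+K$. Then $y$ solves (5) for $c^\sigma$, with source $\Gamma Y_l$ on each $t_l+I$, $l\ge1$. Write
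$$\Gamma Y_l=U\xi_l+\lambda_le,$$
following the two terms of $\Gamma$.

The vector $Y_l$ is $G_{\sigma_{l+1}}\Gamma Y_{l+1}$ plus a source-free part, which $Q_0$ and $Q_1$ annihilate. So $Q_\tau Y_l$ equals $\xi_{l+1}$ if $\tau=\sigma_{l+1}$, and is zero otherwise. It follows that
$$\xi_l=\epsilon A_{\sigma_{l+1}}\xi_{l+1}+\epsilon(\chi Y_l)\hat\phi,\qquad\lambda_l=\epsilon\hat\pi^T\xi_{l+1}.$$
By Lemma 3.3(a), $\|Y_l\|$ and $\|\xi_l\|$ are bounded by a constant times $2^l$. Iterating gives
$$\lambda_l=\sum_{k\ge0}\epsilon^{k+2}\,(\chi Y_{l+1+k})\;\hat\pi^TA_{\sigma_{l+2}}\cdots A_{\sigma_{l+1+k}}\hat\phi ,$$
where every $\chi Y_{l+1+k}$ is positive. Since the range of $U$ is orthogonal to $\mathcal X$, formula (6) becomes
$$F(\tilde c^\sigma)=F_{\sigma_1\sigma_2}+\frac1{y(2)}\sum_{l\ge1}x^\sigma(t_l-4L)\,\lambda_l .\tag{12}$$
The sum is a combination, with strictly positive coefficients, of the numbers $\hat\pi^TA_w\hat\phi$ over the consecutive subwords $w$ of $\sigma_3\sigma_4\cdots$.

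If $\mathcal B$ is nonnegative, then $F(\tilde c^\sigma)\ge\kappa$ for every $\sigma$. Lemmas 3.4 and 3.5 give all-time positivity.

Otherwise, take a codeword $w$ of negative value. Choose $\sigma_1,\sigma_2$ with $F_{\sigma_1\sigma_2}=\kappa$, and let $\sigma_3\sigma_4\cdots=w000\cdots$. The pair $11$ occurs in this last sequence only at the two ends of $w$, so $w$ is its only subword that is a codeword. By (12), $F(\tilde c^\sigma)<\kappa$, and all-time positivity fails by Lemma 3.4. $\square$

**Proof of Undecidability Theorem:** We use Hirvensalo's theorem [10] in the form given in [11, Theorem 6]. Given two rational stochastic $20\times20$ matrices $B_1,B_2$, it is undecidable whether some product satisfies
$$e_2^TB_{j_1}\cdots B_{j_k}e_1>1/20 .$$
Such a product exists exactly when the automaton $(e_2,B_1,B_2,\frac1{20}\mathbf 1-e_1)$ is not nonnegative. The map $\alpha(\cdot)$ is a fixed rational affine map, so the Simulation Theorem gives the first assertion.

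For the second, let $B_1=B_2$ be the $3\times3$ Jordan block with eigenvalue $1$, padded with zeros, and let $\phi=e_3$. An affine preimage of the safe set, intersected with $[-1,1]^3$, is then
$$\Bigl\{\pi\in[-1,1]^3:\ \pi_1\tbinom k2+\pi_2k+\pi_3\ge0\ \text{ for }k=0,1,2,\dots\Bigr\}.$$
Every $k\ge1$ contributes a two-dimensional face. The boundary of a semialgebraic subset of $\mathbb R^3$ lies in an algebraic surface, which contains only finitely many planes. So this set is not semialgebraic, and neither is the safe set. $\square$

**Proof of Unit-Delay Theorem:** The case $\alpha=0$ is trivial, so assume $\alpha\ne0$. Take $\gamma=0$ and an extreme path. The ratios $r(s)=Z_N(s)/Z_N(s+1)$ satisfy
$$r(N-1)=1,\qquad r(s)=1-\frac{q_s}{r(s+1)},\qquad q_s=q(v(s),v(s+1)).$$

Suppose (2) holds. Taking $w=(-a_i)_i$ shows that $\rho<1$. Backward induction gives $r(s)>\rho(v(s))\ge0$. Indeed, $r(s)\ge1$ if $q_s\le0$, while if $q_s>0$,
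$$r(s)>1-\frac{q_s}{\rho(v(s+1))}\ge\rho(v(s)).$$
Hence $X(N)>0$.

Conversely, assume all-time positivity. Let $\rho(v)\in[0,1]$ be the infimum of $r(0)$ over all horizons $N\ge1$ and extreme paths starting with $v$. If $r$ is attained by a path starting with $w$, prefixing $v$ gives $q(v,w)\le(1-\rho(v))r$. Taking the infimum proves (2). The Tarski–Seidenberg theorem now gives semialgebraicity and decidability.

For hardness we use the NP-complete problem Partition [13]: given positive integers $n_i$ with sum $2W$, is there a subset with sum $W$? Put
$$\tau=1+\frac1{8W^2},\quad\varepsilon=(32W^2)^{-2},\quad a_i=1-\varepsilon,\quad b_i=\varepsilon,\quad\alpha_i=\frac{\tau n_i}{4W}.$$
If such a subset exists, let $v$ take its upper values exactly on the subset, and let $w$ do so on the complement. Then
$$q(v,w)=q(w,v)=\tau(1-2\varepsilon^2)/4>1/4 .$$
This violates (2), which implies that their product is at most $1/16$.

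Suppose no such subset exists. Along an extreme path, consider the assets whose return passes from its upper bound at stage $s$ to its lower bound at $s+1$. For consecutive $s$, these sets are disjoint. So for some $t$ with $1/W\le|t|\le1$,
$$q_s\le\tfrac\tau4(1+t)+\varepsilon,\qquad q_{s+1}\le\tfrac\tau4(1-t)+\varepsilon .$$
Write $q^+=\max\{q,0\}$. Since $\sqrt{1+t}+\sqrt{1-t}\le2-t^2/4$,
$$\sqrt{q_s^+}+\sqrt{q_{s+1}^+}\le\sqrt\tau\Bigl(1-\frac1{8W^2}\Bigr)+2\sqrt\varepsilon<1 .$$
Backward induction gives $r(s)\ge1-\sqrt{q_s^+}>0$. Thus the gains are safe exactly when there is no partition. $\square$

## V. Conclusion and Future Work

For the unit-delay portfolio equation of [1], all-time positivity has a finite exact test, though deciding it is coNP-hard. Once delays may differ between assets, there is no exact algorithmic test, even in one fixed market with long positions only.

Two questions remain open. The first is whether the problem is decidable when all assets share one delay $d\ge2$. Our construction uses many delays to place the entries of $\Gamma$. The second concerns approximation. The reduction rests on the exact tie of Step 2, so it does not exclude an algorithm which may fail only on gains within a prescribed distance of the boundary of the safe set.
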